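# Total disturbance as the effective sample size of unital weak measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak measurement takes little information from a quantum system and changes it little. We ask whether measuring many copies weakly can cost less, in total disturbance, than destroying a few. We consider protocols that measure each copy once, with classical adaptivity, and charge each measurement its mean squared disturbance on the worst pure input. Suppose that the charges add up to at most $B\ge2$ and that the measurements are unital, as all measurements with positive operators are. We show that the whole record can then be reproduced, within total variation $\delta$, from $O(B\log^8(B/\delta))$ copies measured one at a time. The bound depends neither on the dimension nor on the number of weak measurements. Hence, for every learning task, the least total disturbance in this model equals the single-copy sample complexity, up to logarithmic factors, an additive constant and a small change in the error probability. For $n$ adaptive $\alpha$-gentle measurements with $\alpha\le1/4$, we prove a corresponding equivalence with $n\alpha^2$ label switches of fixed strength. Without unitality, $O(B^2/\delta^3)$ copies suffice, and a polynomial dependence on $1/\delta$ is unavoidable even for entangled simulators.

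## 1 Introduction

Reading a quantum system changes it. An experimenter who owns many copies of a state, and wants to keep them in good condition, has two options. She can sacrifice a few copies and leave the others alone, or she can measure all of them weakly. The second option is far richer, since each of a huge number of faint measurements may probe a new observable, chosen in view of all earlier outcomes. This paper studies whether that freedom lowers the total damage.

The trade-off between information and disturbance has been computed for particular tasks on one copy [FP96, Ban01], and the usefulness of weak measurements for tomography has been disputed [GDFC15]. Aaronson and Rothblum [AR19] related gentle measurements to differential privacy. Butucea, Johannes and Stein [BJS25] proved that an $\alpha$-gentle measurement yields a Kullback–Leibler divergence of order at most $\alpha^2$ times the squared trace distance. They interpreted $n\alpha^2$ as an effective sample size and confirmed this for tomography and certification of qubits. They also asked whether adaptivity can change the dependence on $\alpha$, and what happens in higher and infinite dimension. Their later papers treat certification [BJS26a] and estimation [BJS26b] in dimension $d$ with product measurements. Each of these rates concerns one task and needs its own lower bound.

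The closest simulation results are classical. Braverman and Mao [BM15] simulate $n$ rounds of two-party communication over a binary channel of bias $\alpha$ by $O(n\alpha^2)$ noiseless rounds. Joseph, Mao and Roth [JMR20] transfer this to locally private problems in which every user holds one of two inputs. There each party knows its input, whereas our simulator only has samples. For general tasks, local privacy is equivalent to statistical queries up to polynomial factors, classically [KLNRS11] and in the quantum case [AK22].

In this paper we show that the effective sample size is an actual number of copies. Throughout, each copy is measured once, only classical information passes between copies, and disturbance is taken in the worst case over inputs. Our main result states that unital measurements of total disturbance $B$ can be simulated from nearly $B$ copies. They need not be gentle for every outcome or differentially private. Every lower bound for adaptive single-copy measurements thereby becomes a lower bound on their total disturbance.

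Sections 2 and 3 fix the model. Section 4 contains the simulation theorems and shows that unitality cannot be dropped from the main one. Section 5 derives guarantees for learning, and Section 6 gives the converse simulations. We discuss limitations in Section 7 and collect the remaining proofs in Section 8.

## 2 Quantum statistics background

The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for vector and operator norms, and $\|A\|_{Tr}=\frac12\operatorname{Tr}|A|$.

### 2.1 States and measurements

Let $\rho$ be a state on a separable Hilbert space $\mathcal H$, and put $\langle A\rangle=\operatorname{Tr}(\rho A)$. A measurement is a finite family $M=(M_y)$ of operators whose effects $E_y=M_y^*M_y$ sum to $1$. Outcome $y$ has probability $\langle E_y\rangle$ and leaves the state $\rho_{M\to y}=M_y\rho M_y^*/\langle E_y\rangle$. Measurements with several operators per outcome arise by forgetting part of $y$, so they need no separate treatment.

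We call $M$ *unital* if $\sum_yM_yM_y^*=1$. This holds whenever the $M_y$ are normal. In particular it holds for the standard implementation $M_y=\sqrt{E_y}$ of any family of effects.

### 2.2 Protocols and simulation

A *protocol* on $n$ copies applies at time $t$ a measurement $M^{(t)}$ to a fresh copy of $\rho$. The choice of $M^{(t)}$ may depend on the earlier outcomes and on a random seed. The *transcript* consists of the seed and the outcomes, and its law is $\mathcal P_\rho$.

**Definition 1.** A procedure *$\delta$-simulates* a protocol if, for every state $\rho$, the law of its output is within total-variation distance $\delta$ of $\mathcal P_\rho$.

The simulator knows the protocol but not $\rho$. Unless stated otherwise, it is itself a protocol followed by classical post-processing. It can draw the seed first, so we treat the simulated protocol as deterministic.

We simulate a protocol in consecutive *stages*. Suppose that each step has a nonnegative weight, known before the step, and that the weights sum to at most $X$ along every outcome sequence. A *stage of size $b$* is a longest run of steps of total weight at most $b$, or a single step of weight greater than $b$. Two consecutive stages weigh more than $b$ together, so there are at most $2X/b+1$ stages.

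Each stage is produced by rejection sampling, as in the compression of interactive communication [BBCR10]. A *trial* measures fresh copies one at a time and either fails or returns an outcome sequence $u$ of the current stage.

**Lemma 1.** *Let a protocol have at most $m$ stages. Suppose that for each history at which a stage begins there is a trial that uses a random number $T$ of copies and returns $u$ with probability $\mu_\rho(u)$, where for all $\rho$*
$$\sum_u|\mu_\rho(u)-\theta\,\mathcal P_\rho(u\mid\text{history})|\le\xi\le\tfrac1{200},\qquad \mathbb E\,e^{T/w}\le2 .$$
*Here $\theta\ge1/100$ and $w\le w_*$ may depend on the history, and the numbers $w$ sum to at most $W$ along every outcome sequence. Then for $\delta\in(0,1)$ the protocol is $(100m\xi+\delta/2)$-simulated from $C(W+w_*\log(2/\delta))$ copies, using only the measurements of the trials.*

The proof is in Section 8.1.

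## 3 Gentleness and mean disturbance

**Definition 2.** A measurement is *$\alpha$-gentle* [AR19, BJS25] if $\|\rho-\rho_{M\to y}\|_{Tr}\le\alpha$ for all states and all possible outcomes. Its *mean disturbance* is
$$\beta(M)=\sup_{\rho\text{ pure}}\sum_y\langle E_y\rangle\,\|\rho-\rho_{M\to y}\|_{Tr}^2=\sup_{\|\psi\|=1}\Big(1-\sum_y|\langle\psi|M_y|\psi\rangle|^2\Big).$$
The *total disturbance* of a protocol is the supremum of $\sum_t\beta(M^{(t)})$ over all seeds and outcome sequences.

Always $\beta\le1$, and an $\alpha$-gentle measurement has $\beta\le\alpha^2$. Small mean disturbance is a much weaker requirement than gentleness. It allows rare collapses and unbounded likelihood ratios.

### 3.1 Properties of weak measurements

Fix a unit vector $\psi_0$, and for every measurement put
$$q_y=\langle\psi_0|E_y|\psi_0\rangle,\qquad\lambda_y=\langle\psi_0|M_y|\psi_0\rangle .$$
The simulator can sample from $q$ without using a copy. The next two lemmas compare a weak measurement with $q$. Their proofs are in Section 8.1.

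**Lemma 2** ([BJS25]). *If $M$ is $\alpha$-gentle with $\alpha\le1/4$, then $E_y=q_y(1+X_y)$ with self-adjoint $X_y$ satisfying $\|X_y\|\le32\alpha$, $1+X_y\ge1/9$ and $\sum_yq_yX_y=0$.*

**Lemma 3.** *Let $\beta=\beta(M)$ and $\omega=\omega(M)=(\|\sum_yM_yM_y^*\|-1)_+$. Then:*

*(i) $\sum_y(M_y-\lambda_y)^*(M_y-\lambda_y)\le37\beta$.*

*(ii) $\sum_y(\sqrt{E_y}-\sqrt{q_y})^2\le100(\beta+\omega)$.*

*(iii) $\omega=0$ if $M$ is unital, and $\omega\le37d\beta$ for every measurement on $\mathbb C^d$.*

Part (i) is a form of the continuity of Stinespring dilations [KSW08].

### 3.2 The label switch

The quantum label switch of level $\alpha$ [BJS25] is an $\alpha$-gentle measurement of a projector $P$. It returns a sign with mean $\eta\langle2P-1\rangle$, where $\eta=2\alpha/(1+\alpha^2)$. We call it *standard* if $\eta=1/5$, that is, if $\alpha=5-\sqrt{24}$.

For self-adjoint $H$ with $\|H\|\le1$, take $P=\mathbf 1\{H>v\}$ with $v$ uniform on $[-1,1]$. One standard label switch then gives a sign with mean $\langle H\rangle/5$.

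## 4 An operational data-processing inequality

Throughout this section, $B\ge2$ and $0<\delta\le1/2$. The following is our main result.

**Theorem 1.** *Every protocol of unital measurements with total disturbance at most $B$ is $\delta$-simulated by a protocol on $CB\log^8(B/\delta)$ copies. For arbitrary measurements on $\mathbb C^d$, the same holds with $dB$ in place of $B$.*

For gentle measurements, one logarithm suffices and the simulator can itself be gentle. Unitality is not needed here.

**Theorem 2.** *Suppose that each $M^{(t)}$ is $\alpha_t$-gentle, where $\alpha_t\le1/4$ may depend on the past and $\sum_t\alpha_t^2\le B$ along every outcome sequence. If $\delta\ge e^{-B}$, the protocol is $\delta$-simulated by $CB\log(B/\delta)$ standard label switches.*

In both proofs we propose a stage from $q$ and accept it with probability proportional to its likelihood ratio. This ratio is a product of arbitrarily many factors, each involving a different observable, and it must be estimated from very few copies. Two lemmas make this possible.

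### 4.1 A bounded substitute for a sum of observables

A sum of $\alpha^{-2}$ martingale increments of norm $\alpha$ typically has expectation of order one in a given state, although its norm can be $1/\alpha$. Matrix concentration would control the norm only at a price depending on the dimension. We instead replace the sum by a combination of time-ordered unitaries. The construction is inspired by imaginary Riesz products and by the dual form of the noncommutative Khintchine inequality [HM07].

We write $\mathbb E_{t-1}$ for conditional expectation given the past.

**Lemma 4.** *Let $k\in\mathbb N$ and $K>0$. To every finite sequence $(Z_t)$ of bounded self-adjoint operators one can assign a self-adjoint $\tilde S$ with $\|\tilde S\|\le K$ such that the following holds. Suppose that $(Z_t)$ is random and adapted, and that*
$$\mathbb E_{t-1}e^{sZ_t}\le e^{g_t}\qquad\text{for all real }|s|\le4k/K,$$
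*with predictable scalars $g_t$ whose sum is at most a constant $g$. Then for every state*
$$\mathbb E\Big(\langle\tilde S\rangle-\sum_t\langle Z_t\rangle\Big)^2\le K^2e^{g}4^{-k}.$$

*Proof.* Put $r=k/K$. Bernstein's inequality gives $|p'(0)|\le K\max_{[-r,r]}|p|$ for real polynomials of degree at most $k$. By the Hahn–Banach theorem there is a real measure $\nu$ on $[-r,r]$, of total variation at most $K$, with $\int p\,d\nu=p'(0)$ for these polynomials. Define
$$F(z)=e^{izZ_n}\cdots e^{izZ_1},\qquad \tilde S=\frac1{2i}\int\big(F(x)-F(x)^*\big)\,d\nu(x).$$
Since $F(x)$ is unitary for real $x$, we have $\|\tilde S\|\le K$.

Expand $\langle F(z)\rangle=\sum_jf_jz^j$, so that $f_1=i\sum_t\langle Z_t\rangle$. We have $(e^{izZ_t})^*e^{izZ_t}=e^{-2(\operatorname{Im}z)Z_t}$. Let $F_t$ be the product of the first $t$ factors. For $|z|=2r$, the process $e^{-g_1-\dots-g_t}\langle F_t^*F_t\rangle$ is then a supermartingale, and so
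$$\mathbb E|\langle F(z)\rangle|^2\le\mathbb E\langle F(z)^*F(z)\rangle\le e^g.$$
Cauchy's formula gives $\|f_j\|_{L^2}\le e^{g/2}(2r)^{-j}$. Finally,
$$\langle\tilde S\rangle-\sum_t\langle Z_t\rangle=\operatorname{Im}\sum_{j>k}f_j\int x^j\,d\nu(x),$$
whose $L^2$ norm is at most $Ke^{g/2}\sum_{j>k}2^{-j}$. ∎

### 4.2 From sums to products

Put $c_0=10^{-5}$ and $\zeta=e^{-k/2}$. The next proof uses random colourings in the manner of [AYZ95].

**Lemma 5.** *Given $k$ and a finite sequence $(Y_t)$ of bounded self-adjoint operators, one can produce a random number $\hat L\in[0,2]$ from a geometric number, with mean $2$, of standard label switches. Its conditional mean $\tilde L$ given $(Y_t)$ has the following property. Suppose that $(Y_t)$ is random and adapted, and that*
$$\mathbb E_{t-1}e^{sY_t}\le e^{|s|m_t+s^2v_t}\quad(|s|\le120k),\qquad\sum_tm_t\le c_0,\qquad\sum_tv_t\le\frac{c_0}k,\tag{1}$$
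*for predictable $m_t,v_t\ge0$. Then $L=\prod_t(1+\langle Y_t\rangle)$ satisfies $\mathbb E|\tilde L-L|\le\zeta$.*

*Proof.* Colour the times independently and uniformly with $r$ colours, and let $s_j$ be the sum of $\langle Y_t\rangle$ over colour $j$. The average of $s_1\cdots s_r$ over colourings is $r!/r^r$ times the $r$-th elementary symmetric polynomial in the $\langle Y_t\rangle$. Thus
$$L=1+\sum_{r\ge1}\frac{r^r}{r!}\,\mathbb E_{\rm col}[s_1\cdots s_r].\tag{2}$$

Let $\kappa=1/30$. Draw $r\ge1$ with probability $2^{-r}$, and draw a colouring. Let $\tilde S_j$ be the operator of Lemma 4, with $K=\kappa$, for the $Y_t$ of colour $j$, and put $\tilde s_j=\langle\tilde S_j\rangle$. Obtain independent signs $z_j$ with means $\tilde s_j/(5\kappa)$ and set
$$\hat L=1+(10\kappa)^r\frac{r^r}{r!}\,z_1\cdots z_r .$$
Since $r^r/r!\le e^r$ and $10e\kappa<1$, we have $\hat L\in[0,2]$. Its mean $\tilde L$ is (2) with $\tilde s_j$ in place of $s_j$.

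Fix $r$ and the colouring. Lemma 4 applies with $g=(120+120^2)c_0k$ and gives $\|s_j-\tilde s_j\|_{L^2}\le\kappa\zeta$.

For a set $I$ of colours, $\prod_{i\in I}(s_i/\kappa)^2\le\prod_{i\in I}\cosh(60s_i)$. The right side is an average of terms $\exp\sum_t\theta_t\langle Y_t\rangle$ with deterministic $\theta_t\in\{0,\pm60\}$. By Jensen's inequality and (1), each has expectation at most $e^{3660c_0}\le4$. Hence $\|\prod_{i\in I}s_i\|_{L^2}\le2\kappa^{|I|}$.

Replace the factors $s_j$ by $\tilde s_j$ one at a time, and use $|\tilde s_j|\le\kappa$ and the Cauchy–Schwarz inequality. This gives $\mathbb E|\prod s_j-\prod\tilde s_j|\le2r\kappa^r\zeta$. Therefore $\mathbb E|\tilde L-L|\le2\zeta\sum_rr(e\kappa)^r\le\zeta$. ∎

### 4.3 Simulating gentle measurements

In this subsection and the next, $k=\lceil C_1\log(B/\delta)\rceil$ for a sufficiently large absolute constant $C_1$.

*Proof of Theorem 2.* Give step $t$ the weight $a_t^2$, where $a_t=32\alpha_t$, and use stages of size $b=c_0/k$. There are at most $m\le CBk$ stages.

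For a stage of weight at most $b$, draw the outcomes successively from their laws $q$, and let $Y_t=X_{y_t}$ be the operators of Lemma 2. The likelihood ratio of $\mathcal P_\rho$ to this proposal is $L=\prod_t(1+\langle Y_t\rangle)$. For $|x|\le a$ we have $e^{sx}\le\cosh(sa)+x\sinh(sa)/a$. So (1) holds with $m_t=0$ and $v_t=a_t^2/2$. Accept with probability $\hat L/2$. This trial has $\theta=1/2$, error at most $\zeta$ and $w\le C$.

For a single step with $a_t^2>b$, draw $y$ from $q$. Estimate $\langle X_y\rangle$ without bias by $\hat x$, which is $5a_t$ times the average of $\lceil Ca_t^2k\rceil$ standard label switches for $X_y/a_t$. Then $|\hat x|\le40$. Since $1+\langle X_y\rangle\ge1/9$, Hoeffding's inequality gives $\mathbb P(1+\hat x<0)\le\zeta$. Accept with probability $(1+\hat x)_+/41$. This trial has $\theta=1/41$, error at most $\zeta$ and $w\le Ca_t^2k$.

Lemma 1 applies with $W\le CBk$ and $w_*\le Ck$. Our choice of $k$ gives $100m\zeta\le\delta/2$, and $\log(2/\delta)\le2B$ by assumption. ∎

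### 4.4 Simulating unital measurements

A general weak measurement has two further features. Some outcomes are much more likely than under $q$, so proposals from $q$ miss them. Others are nearly impossible, so the likelihood ratio has factors close to zero. We handle both by a rarely used strong measurement.

*Proof of Theorem 1.* Write $\beta_t$ for $\beta(M^{(t)})+\omega(M^{(t)})$. By Lemma 3(iii), it suffices to prove the first bound under the assumption $\sum_t\beta_t\le B$. Put $a=1/(120k)$ and $\sigma=1-a$.

*Step 1: splitting the effects.* Fix a step and drop the index $t$. If $q_y>0$, let $X_y=E_y/q_y-1$ and define by functional calculus
$$Y_y=\max(-a,\min(X_y,a)),\qquad R_y=(-X_y-a)_+,\qquad J_y=q_y(X_y-a)_+ .$$
If $q_y=0$, put $Y_y=R_y=0$ and $J_y=E_y$. Then
$$E_y=q_y(1+Y_y-R_y)+J_y,\qquad\|Y_y\|\le a,\qquad0\le R_y\le\sigma,\qquad J_y\ge0 .$$
For $x\ge-1$, both $\min(x^2,a^2)$ and $a(|x|-a)_+$ are at most $\min(x^2,|x|)\le6(\sqrt{1+x}-1)^2$. With $\pi_0=600\beta/a$, Lemma 3(ii) therefore gives
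$$\sum_yq_yY_y^2\le600\beta,\qquad\sum_y(q_yR_y+J_y)\le\pi_0,\qquad\Big\|\sum_yq_yY_y\Big\|\le\pi_0 .\tag{3}$$
The last bound follows from $\sum_yq_yY_y=\sum_y(q_yR_y-J_y)$.

*Step 2: the strong branch.* For a given $y$, define a random number $\hat h$ as follows. Draw $v$ uniformly from $[0,k]$ and then $N$ from the Poisson law with mean $v\sigma$. Measure the effects $\{R_y/\sigma,1-R_y/\sigma\}$ on $N$ copies, and call the first outcome a click. On one more copy, measure $\{(1\pm Y_y/a)/2\}$ to get $\hat x=\pm a$ with mean $\langle Y_y\rangle$. Put
$$\hat h=(1+\hat x)\mathbf 1\{\text{no click}\}-\sigma\mathbf 1\{N=0\}\in[0,2].$$
Then
$$h_y:=k\,\mathbb E\hat h=\int_0^k\Big[(1+\langle Y_y\rangle)e^{-v\langle R_y\rangle}-\sigma e^{-v\sigma}\Big]dv.$$
Set $j_y=\langle J_y\rangle+q_y\langle R_y\rangle h_y$. Evaluating the integral gives
$$p'_y:=q_y(1+\langle Y_y\rangle)e^{-k\langle R_y\rangle}+j_y=\langle E_y\rangle+q_y\langle R_y\rangle e^{-k\sigma}.\tag{4}$$

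The *strong branch* measures one copy with the effects $J_y/\pi_0$ and $q_yR_y/\pi_0$ for all $y$, together with their complement. This is allowed by (3). After outcome $J_y$ it returns $y$ with probability $1/(2k)$. After outcome $R_y$ it generates $\hat h$ and returns $y$ with probability $\hat h/2$. Otherwise it fails. It thus returns $y$ with probability $j_y/\gamma$, where $\gamma=2k\pi_0\le Ck^2\beta$. If $\beta=0$, the branch is never called.

*Step 3: proposing a stage.* Use the weights $\beta_t$ and stages of size $b=c/k^2$, so that there are at most $m\le CBk^2$ stages. A single step of weight greater than $b$ is simply performed on one copy. Choose $c$ so small that in every other stage
$$\sum_t\gamma_t\le\tfrac12,\qquad\sum_t\pi_{0,t}\le c_0,\qquad600\sum_t\beta_t\le c_0/k .$$

A trial goes through such a stage step by step. With probability $\gamma_t/(1+\gamma_t)$ it obtains $y_t$ from the strong branch and sets $Y_t=R_t=0$. Otherwise it draws $y_t$ from $q$ and sets $Y_t=Y_{y_t}$ and $R_t=R_{y_t}$. If the strong branch fails, so does the trial, and all later operators are set to zero. Define
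$$\Gamma=\prod_t(1+\gamma_t)\le2,\qquad L=\prod_t(1+\langle Y_t\rangle),\qquad x=\sum_t\langle R_t\rangle\ge0 .$$
Summing over the choice of branch at each step, we obtain for every outcome sequence $u$
$$\mathbb E\big[\mathbf 1\{u\text{ is proposed}\}\,\Gamma Le^{-kx}\big]=\prod_tp'_{y_t}=:\mathcal P'(u).\tag{5}$$
By (3) and (4), $\mathcal P'$ dominates the true conditional law of the stage and has total mass at most $e^{c_0\zeta}\le1+\zeta$. The two therefore differ by at most $\zeta$ in $\ell^1$.

For $|s|\le1/a$ we have $e^{sY_t}\le1+sY_t+s^2Y_t^2$. So (3) implies (1), with $m_t=\pi_{0,t}$ and $v_t=600\beta_t$, and Lemma 5 provides $\hat L$.

*Step 4: the factor $e^{-kx}$.* For $|s|\le1$ we have $e^{sR_t}\le1+2R_t$. Lemma 4 with $K=4k$ and $g=2c_0$ thus gives an operator of norm at most $4k$ whose expectation $\tilde x$ satisfies $\mathbb E|\tilde x-x|\le C\zeta$.

Average $32k^5$ unbiased two-outcome measurements of this operator, with values $\pm4k$. The average $\bar x$ is always within $8k$ of $\tilde x$. By Hoeffding's inequality it is within $1/k$, except with probability $2e^{-k}$. Toss a coin whose probability of heads is $\bar x+1/k$ clipped to $[0,1]$, and let $\phi$ be the resulting probability of heads given the proposal.

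Put $\Delta=|\tilde x-x|+16ke^{-k}$. Clipping is 1-Lipschitz, so
$$|\phi-x-1/k|\le\Delta\quad\text{if }x\le\tfrac12,\qquad\phi\ge\tfrac12-\Delta\quad\text{if }x>\tfrac12 .$$
Generate independently a Poisson number of such coins, with mean $k$, and let $Z$ indicate that none shows heads. Its conditional mean is $e^{-k\phi}$, and in both cases
$$|e^{-k\phi}-e^{-1-kx}|\le k\Delta+e^{-k/2}.\tag{6}$$

*Step 5: acceptance.* Generate $\hat L$ and $Z$ independently given the proposal, and accept with probability $\Gamma\hat LZ/4\le1$. Since $0\le\tilde L\le2$, Lemma 5 and (6) give
$$\mathbb E\big|\tilde Le^{-k\phi}-Le^{-1-kx}\big|\le2\,\mathbb E|e^{-k\phi}-e^{-1-kx}|+\mathbb E|\tilde L-L|\le Ck\zeta .$$
By (5), the trial satisfies the first condition of Lemma 1 with $\theta=1/(4e)$ and $\xi\le Ck\zeta$.

It remains to count copies. The variable $\hat L$ uses a geometric number, and $Z$ uses $32k^5$ times a Poisson number with mean $k$. The conditional probabilities of calling the strong branch sum to at most $1/2$. Each call uses at most two copies plus a Poisson number with mean at most $k$. Hence we may take $w=Ck^6$ and $W\le CBk^8$. Finally, $100m\xi\le CBk^3\zeta\le\delta/2$, and Lemma 1 concludes the proof. ∎

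### 4.5 Dissipative measurements

Measurements that are not unital, such as those that monitor a decay, still admit a dimension-free simulation, at a polynomial cost.

**Theorem 3.** *Every protocol with total disturbance at most $B$ is $\delta$-simulated by a protocol on $CB^2/\delta^3$ copies.*

The dimension-free bound of Theorem 1 is false for them.

**Theorem 4.** *For every $N\ge1$ there is a non-adaptive protocol in finite dimension, with total disturbance at most $1$, that cannot be $cN^{-6}$-simulated by any measurement on $N$ copies, entangled or not.*

One unit of unital disturbance is thus worth at most $C\log^8(2/\delta)$ copies at accuracy $\delta$, while one unit of dissipative disturbance can be worth $c\,\delta^{-1/6}$ copies. The proofs are in Sections 8.2 and 8.3.

## 5 Theoretical guarantees for weak and gentle learning

A *learning task* is a set of states together with a set of correct answers for each of them. Among the protocols that err with probability at most $p$ on every state of the task, we write:

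- $N(p)$ for the least number of copies;
- $D(p)$ for the infimum of the total disturbance with unital measurements, and $D_{\rm all}(p)$ for the same infimum with arbitrary measurements;
- $n_\alpha(p)$ for the least number of $\alpha$-gentle measurements, and $N_0(p)$ for the least number of standard label switches.

**Corollary 5.** *For every learning task, every $p$, and all $0<\delta\le1/2$ and $0<\alpha\le1/4$:*

*(i) $D(p)\le N(p)$, and $N(p+\delta)\le CB\log^8(B/\delta)$ with $B=D(p)+2$.*

*(ii) $N(p+\delta)\le C(D_{\rm all}(p)+2)^2/\delta^3$.*

*(iii) $N_0(p+\delta)\le CB\log(B/\delta)$ with $B=\alpha^2n_\alpha(p)+2+\log(1/\delta)$.*

*Proof.* Replacing each $M_y$ by $\sqrt{E_y}$ preserves the transcript law and gives unital measurements with $\beta\le1$. Hence $D(p)\le N(p)$. For the other bounds, apply the original decision rule to the transcript simulated by Theorem 1, 3 or 2, respectively. ∎

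For example, let $d$ be large, and let the accuracy $\epsilon$ and the fixed error probability be below suitable absolute constants. The adaptive single-copy sample complexity is known to have the following orders.

| Task on $\mathbb C^d$ | Order of $N$ | Sources |
|---|---|---|
| Tomography to trace distance $\epsilon$ | $d^3/\epsilon^2$ | [GKKT20, CHLLS23] |
| Maximally mixed versus $\epsilon$-far from it | $d^{3/2}/\epsilon^2$ | [BCL20, CHLL22] |
| Pure versus maximally mixed | $\sqrt d$ | [CCHL21] |

By (i), the least total disturbance with unital measurements has the same order up to logarithmic factors, however many copies are available. By (ii), every task that needs exponentially many copies in the number of qubits also needs exponential total disturbance, whether or not the measurements are unital.

## 6 Attainability: spreading the disturbance

A given total disturbance can be spread as thinly as desired.

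**Theorem 6.** *Let $\alpha,\beta,\delta\in(0,1]$.*

*(i) Every protocol on $N$ copies is $\delta$-simulated by $C(N+1/\delta)/\beta$ unital measurements, each of mean disturbance at most $\beta$.*

*(ii) Every protocol of $N$ standard label switches is $\delta$-simulated by $C(N+1/\delta)/\alpha^2$ label switches of level $\alpha$.*

*Proof.* (i) Use the operators $\sqrt{1-\beta}\cdot1$ and $\sqrt{\beta E_y}$, and repeat on fresh copies until some $y$ appears. Chebyshev's inequality bounds the sum of the $N$ geometric waiting times.

(ii) We construct a Bernoulli factory in the sense of [NP05]. It turns signs of mean $\eta h$, where $|h|\le1$ and $\eta\ge\alpha$, into one sign of mean $h/5$.

Convolve the $2\pi$-periodic triangle wave $\arcsin(\sin h)$ with a smooth even density supported in $[-1/2,1/2]$. This gives $h=\sum_{j\ge1}b_j\sin(jh)$ on $[-1,1]$, where $\sum_j|b_j|\le\pi/2$ and $b_j$ decays faster than every power.

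Choose $j$ with probability $2|b_j|/\pi$, and output a fair sign with the remaining probability. Given $j$, put $\Lambda=j^2/\eta^2$ and $\vartheta=\arcsin(\eta/j)$. Let $S$ be the sum of a Poisson number, with mean $\Lambda$, of the available signs. Then
$$\mathbb E\,e^{i\vartheta S}=e^{-\Lambda(1-\cos\vartheta)}e^{ijh},\qquad\Lambda(1-\cos\vartheta)\le1 .$$
Output a sign with conditional mean $\frac\pi{10}\operatorname{sgn}(b_j)e^{\Lambda(1-\cos\vartheta)}\sin(\vartheta S)$, which has modulus at most $\pi e/10<1$. Its overall mean is exactly $h/5$.

The numbers of signs used in different calls are independent, with mean $O(\alpha^{-2})$ and variance $O(\alpha^{-4})$. Chebyshev's inequality finishes the proof. ∎

Together with Corollary 5(iii), this answers the question of [BJS25] on adaptivity for all tasks at once, including infinite-dimensional ones. For $\alpha\le1/4$, the quantity $\alpha^2n_\alpha$ agrees with $N_0$, which does not depend on $\alpha$. The agreement holds up to one logarithmic factor, a change $\delta$ in the error probability and additive terms depending on $\delta$.

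## 7 Discussion

In the model studied here, unital weak measurements save at most logarithmic factors over sacrificing copies. We have not tried to optimize these factors, and we make no claim about the running time of the simulators. For dissipative measurements at constant $\delta$, we do not know whether the $B^2$ of Theorem 3 can be made nearly linear.

### 7.1 From separate to joint measurements

The restriction to classical information between copies is essential, since joint measurements on many copies can perform tomography with vanishing disturbance [BHL06]. Our theorems do cover joint measurements on blocks of a fixed size $r$, by applying them to $\rho^{\otimes r}$. The simulator then measures blocks of the same size. We do not treat protocols that return to a copy after measuring others.

### 7.2 From worst-case to state-dependent disturbance

As in [BJS25], we control disturbance on all inputs. If only the disturbance of the true state is counted, a pure state can be learned with a total disturbance that is polylogarithmic in the number of copies [LTT24]. It would be interesting to find the resource that replaces sample size under that accounting.

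## 8 Additional proofs and calculations

### 8.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Repeat each trial until it succeeds. Its success probability $p=\sum_u\mu_\rho(u)$ satisfies $|p-\theta|\le\xi$, so $p\ge1/200$. The law $\mu_\rho/p$ is within total variation $\xi/\theta$ of the correct one, and these errors add over the stages.

By Jensen's inequality, $\mathbb E\,e^{cT/w}\le2^c$ for $c\le1$. For a small absolute $c$, the total cost $T'$ of a stage therefore satisfies
$$\mathbb E\,e^{cT'/w}=\frac{\mathbb E[e^{cT/w};\text{success}]}{1-\mathbb E[e^{cT/w};\text{failure}]}\le\frac{p+(2^c-1)}{p-(2^c-1)}\le2 .$$
Thus $\mathbb E\,e^{cT'/w_*}\le2^{w/w_*}$ given the past, and the overall cost $T''$ satisfies $\mathbb E\,e^{cT''/w_*}\le2^{W/w_*}$. By Markov's inequality, the stated number of copies is exceeded with probability at most $\delta/2$. In that case we stop and output a fixed transcript. ∎

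*Proof of Lemma 2.* We recall the argument of [BJS25] to show that it works in every dimension. Let two orthogonal pure states give outcome $y$ with probabilities $p_1\ge p_2$, where $p_1>0$. Mix them with weights $s=1/2-\alpha$ and $1-s$, and put $s'=sp_1/(sp_1+(1-s)p_2)$.

The post-measurement state is within $\alpha$ of this mixture. It is also within $\alpha$ of the mixture with weights $s'$ and $1-s'$. Hence $s'\le s+2\alpha$, that is,
$$p_1\le\Big(\frac{1+2\alpha}{1-2\alpha}\Big)^2p_2\le(1+32\alpha)p_2 .$$
Any two vectors lie in a plane, on which the compression of $E_y$ has orthogonal eigenvectors. So the same bound holds for any two pure states. Comparing with $\psi_0$ gives the bounds on $X_y$, where $X_y=0$ if $E_y=0$. Completeness gives $\sum_yq_yX_y=0$. ∎

*Proof of Lemma 3.* (i) Let $V\psi=\sum_yM_y\psi\otimes|y\rangle$ and $e(\psi)=(\langle\psi|M_y|\psi\rangle)_y$. For unit vectors,
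$$\|V\psi-\psi\otimes e(\psi)\|^2=1-\|e(\psi)\|^2\le\beta.$$
Take a unit vector $\varphi\perp\psi_0$ and put $\chi_\pm=(\psi_0\pm\varphi)/\sqrt2$. The vector $(\langle\chi_-|\otimes1)V\chi_+$ has norm at most $\sqrt\beta$. By linearity it is within $\sqrt{2\beta}$ of $(\lambda-e(\varphi))/2$. Thus $\|\lambda-e(\varphi)\|\le5\sqrt\beta$. The operator $V-1\otimes\lambda$ therefore has norm at most $\sqrt\beta$ on $\psi_0$ and at most $6\sqrt\beta$ on its orthogonal complement. This proves (i).

(iii) Put $D_y=M_y-\lambda_y$. Then
$$\sum_yD_yD_y^*-\sum_yD_y^*D_y=\sum_yM_yM_y^*-1.\tag{7}$$
On $\mathbb C^d$ this gives $\omega\le\operatorname{Tr}\sum_yD_yD_y^*\le37d\beta$. The unital case is immediate.

(ii) We use the following case of an inequality of Kittaneh [Kit86]:
$$(|M_y|-|\lambda_y|)^2\le D_y^*D_y+D_yD_y^*.$$
To verify it, multiply $M_y$ by a phase so that $\lambda_y\ge0$. Then apply $(|x|-\lambda_y)^2\le(x-\lambda_y)^2$ to the self-adjoint operator $\begin{pmatrix}0&M_y^*\\M_y&0\end{pmatrix}$ and the vector $(\psi,\psi)$.

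By (i) and (7), $\sum_y(|M_y|-|\lambda_y|)^2\le74\beta+\omega$. Also $\sum_y(\sqrt{q_y}-|\lambda_y|)^2\le1-\|\lambda\|^2\le\beta$. The triangle inequality gives (ii), since $(\sqrt{74}+1)^2<100$. ∎

### 8.2 Proof of Theorem 3

Use the weights $\beta_t=\beta(M^{(t)})$ and stages of size $b=c\delta^3/B$. The simulator performs each whole stage on a single copy, with a unitary correction after each step. It uses at most $2B/b+1$ copies. A stage consisting of one step of weight greater than $b$ is exact and needs no correction, so we consider the other stages. Let $\Psi$ be a purification of $\rho$.

*The copy stays close to $\Psi$.* This part resembles the quantum union bound [Gao15]. Put $\ell=\lambda/\|\lambda\|$ and $K=\sum_y\bar\ell_yM_y$. By Lemma 3(i), $\|V-1\otimes\ell\|\le8\sqrt\beta$. So $K$ is invertible and $1-64\beta\le K^*K\le1$. Write $K=U|K|$ and replace $M_y$ by $U^*M_y$. The effects are unchanged, and now $\|K-1\|\le64\beta$.

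Fix a stopping time within the stage. For each outcome sequence $u$ up to that time, let $M_u$ and $\ell_u$ be the corresponding products, and put $A=\sum_u\bar\ell_uM_u$. Splitting off the first outcome gives
$$A=K+\sum_y\bar\ell_y(A_y-1)M_y,$$
where $A_y$ is the same sum for the remaining steps. The last term has norm at most $\max_y\|A_y-1\|$. By induction, $\|A-1\|\le64b$. Since $\sum_u|\ell_u|^2=1$, the state $\varphi$ of the purified copy at the stopping time satisfies
$$\mathbb E|\langle\Psi|\varphi\rangle|^2=\sum_u|\langle\Psi|M_u|\Psi\rangle|^2\ge|\langle\Psi|A|\Psi\rangle|^2\ge1-128b .\tag{8}$$

*Close states give close outcome laws.* This concerns only the effects, so we use the original operators. Let $\chi,\chi'$ be orthonormal. Then
$$\langle M_y\chi|M_y\chi'\rangle=\langle M_y\chi|D_y\chi'\rangle+\lambda_y\langle D_y\chi|\chi'\rangle.$$
If $\|M_y\chi\|\ge|\lambda_y|/2$, the derivative of $\|M_y\chi\|$ in the direction $\chi'$ thus has modulus at most $\|D_y\chi'\|+2\|D_y\chi\|$. Otherwise $|\lambda_y|\le2\|D_y\chi\|$, and the same bound holds because the derivative is at most $\|M_y\chi'\|$. Integrating along a geodesic and using Lemma 3(i), we get
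$$H:=\sum_y\big(\|M_y\varphi\|-\|M_y\Psi\|\big)^2\le C\beta\,\big(1-|\langle\Psi|\varphi\rangle|^2\big).$$

For $s\in[0,b]$, apply (8) just before the step at which the weight of the stage first exceeds $s$, or at its end if there is no such step. Integrating over $s$ shows that a stage contributes at most $Cb^2$ to $\mathbb E\sum_tH_t$. Under the simulator's law $\mathcal Q$, the whole protocol therefore satisfies $\mathbb E\sum_tH_t\le CBb\le\eta^3$ with $\eta=\delta/4$, provided $c$ is small.

*Adding the errors.* Let $\mathcal P'$ follow the conditional laws of $\mathcal P_\rho$ while the sum of the $H_t$, including the current step, is at most $\eta^2$. Afterwards let it follow those of $\mathcal Q$. Let $\mathcal R$ use at each step the average of the conditional laws of $\mathcal P'$ and $\mathcal Q$.

For probability vectors $p,p'$, the Kullback–Leibler divergence of $p$ from $(p+p')/2$ is at most $\sum_y(\sqrt{p_y}-\sqrt{p'_y})^2$. The chain rule and Pinsker's inequality, applied to both laws against $\mathcal R$, give $\|\mathcal P'-\mathcal Q\|_{TV}\le\sqrt2\eta$.

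By Markov's inequality the switch has probability at most $\eta$ under $\mathcal Q$, hence at most $(1+\sqrt2)\eta$ under $\mathcal P'$. This bounds $\|\mathcal P'-\mathcal P_\rho\|_{TV}$. So $\|\mathcal Q-\mathcal P_\rho\|_{TV}\le4\eta=\delta$. ∎

### 8.3 Proof of Theorem 4

*The protocol.* Let $\mathcal H=\mathbb C|0\rangle\oplus\mathbb C^d$, and let $P$ project onto $\mathbb C^d$. Apply to each of $n$ copies the measurement
$$M_g=2^{-d}\Big(|0\rangle\langle0|+\sqrt{1-1/n}\,P+n^{-1/2}|0\rangle\langle g|\Big),\qquad g\in\{\pm1,\pm i\}^d .$$
Completeness holds because the uniform averages of $g$ and $|g\rangle\langle g|$ are $0$ and $P$. Jensen's inequality gives $\sum_g|\langle\psi|M_g|\psi\rangle|^2\ge1-1/n$. The total disturbance is therefore at most $1$.

Consider the states $(|0\rangle+\tau|\mu\rangle)/\sqrt{1+\tau^2}$, where $\mu$ is a uniformly random unit vector of $\mathbb C^d$ and $\tau\in\{1,s\}$ with $s=1+1/N$. Put $m_\tau=\tau/(1+\tau^2)\le1/2$. For fixed $d$, outcome $g$ has probability
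$$4^{-d}\big(1+2n^{-1/2}m_\tau\operatorname{Re}\langle g|\mu\rangle+O(1/n)\big).$$
As $n\to\infty$, the vector $z=n^{-1/2}\sum_tg_t$ therefore converges in law to $m_\tau\mu$ plus a standard complex Gaussian vector.

Let $u=z/\|z\|$, with any fixed unit vector if $z=0$. Put $\xi=\sqrt d\,\mu$ and $w=\langle u|\xi\rangle$, and define
$$A_\tau=\mathbb E_\tau|w-\tau/2|^2-1,$$
where the expectation includes $\mu$. Let $n\to\infty$ and then $d\to\infty$, with $N$ fixed. The moments of $w$ converge to those of $m_\tau$ plus a standard complex Gaussian. Indeed, $|w|\le\sqrt d$ in the first limit. In the second, $|w|\le\sqrt d\,|\langle z|\mu\rangle|/\|z_\perp\|$, where $z_\perp$ is the independent Gaussian part orthogonal to $\mu$, and this gives uniform integrability. Hence
$$A_1=o(1),\qquad A_s=(s/2-m_s)^2+o(1)\ge\frac1{4N^2}+o(1),\qquad\mathbb E_\tau|w-\tau/2|^4\le C.\tag{9}$$

*A constraint on every simulator.* Take any measurement on $N$ copies whose outcome is a transcript, and define $A'_\tau$ and $\mathbb E'_\tau$ from its output in the same way. Split its effects into rank-one terms $|v\rangle\langle v|$, each labelled by a transcript and hence by a vector $u$. The amplitude $\langle v|(|0\rangle+\tau|\mu\rangle)^{\otimes N}$ equals $F_v(\tau\xi)$ for a holomorphic polynomial $F_v$ of degree at most $N$. For $j=0,1,2$,
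$$\mathbb E'_\tau|w-\tau/2|^{2j}=(1+\tau^2)^{-N}\sum_v\mathbb E_\xi\big|(w-\tau/2)^jF_v(\tau\xi)\big|^2.\tag{10}$$

Homogeneous holomorphic polynomials of different degrees are orthogonal, both for the law of $\xi$ and for the standard complex Gaussian law. In degree $r$, the two squared norms differ by the factor $d^r/(d(d+1)\cdots(d+r-1))$. We may therefore use Gaussian norms in (10), at the cost of a factor $1+o(1)$ that is uniform over simulators.

In the Gaussian space, the derivative $\partial$ along $u$ is the adjoint of multiplication by $w$. For real $x$ we thus have
$$\|(w-x)F\|^2=\|F\|^2+\|(\partial-x)F\|^2,\qquad\|\partial F\|^2\le(\deg F)\|F\|^2.$$
This gives $\mathbb E'_\tau|w-\tau/2|^4\le CN^2$. With $G_v=(\partial-\frac12)F_v$, it also gives
$$A'_\tau=\tau^2(1+\tau^2)^{-N}\sum_v\|G_v(\tau\,\cdot)\|^2+o(1).$$
Now $\|G_v(s\,\cdot)\|^2\le s^{2N}\|G_v\|^2$ and $s^{2N+2}\le16$, so
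$$A'_s\le16A'_1+o(1).\tag{11}$$

*Conclusion.* Suppose that the measurement $\delta$-simulates the protocol. The two joint laws of $\mu$ and the transcript are then within $\delta$ of each other. The Cauchy–Schwarz inequality and the fourth-moment bounds give $|A_\tau-A'_\tau|\le CN\sqrt\delta$. Together with (9) and (11), this yields
$$\frac1{4N^2}\le CN\sqrt\delta+o(1).$$
Choosing $d$ and then $n$ large enough forces $\delta>cN^{-6}$. ∎
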